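\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{examplectd}{Example 1 (ctd.)}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Bayesian Intelligence by Revision:\\ A Depth--Width Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent such as a language model reveals its answer to a question, but not the information behind that answer. Smolin and Wilder showed that this creates a bottleneck for aggregating repeated runs of a Bayesian agent, and asked what revision adds. We determine its worst-case value. In each of $k$ rounds, $m$ fresh runs read the earlier reports and answer the same question. We compare the outcome with that of an insider who reads the hidden signals of $T$ runs and averages any statistic of them. If reasoning depends arbitrarily on the prompt, revision with $m\ge2$ is worth exactly $T=4k(1-1/m)$, so width is almost useless. If later prompts never make reasoning less informative, then $\sqrt T/2+T/(2\sqrt{m-1})$ rounds suffice, and each of the two terms is separately necessary. Revision is then worth order $k\min\{k,\sqrt m\}$ signals. The guarantees hold for every prior and state space, and the observer needs to know neither. In both cases, no protocol of the same depth and size improves on revision by more than a universal constant factor, even if it asks nested questions about the agent's own reports.
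\end{abstract}

\section{Introduction}

A language model can be given more inference-time computation in two ways. One can sample more answers in parallel \citep{Wang2023}, or one can show the model earlier answers and ask it to revise them \citep{Du2024,Snell2025}. Parallel runs add no waiting time, whereas revisions do. We would therefore like to know at what rate one can be exchanged for the other, and how either compares with direct access to the model's reasoning.

\citet{SW2026} provide a framework in which to ask this. Each run of an agent observes a fresh signal about one fixed state. The experiment generating the signal is unknown to the observer and may depend on the prompt. The run reports only its posterior about the question asked. Smolin and Wilder show that this coarseness is a bottleneck. Posteriors about the complete state could be combined knowing only the prior, but distinct coarse reports restrict nothing about their Bayesian aggregate except its support. They leave open what revising an answer adds.

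We answer that question quantitatively. In \emph{revision} with depth $k$ and width $m$, the observer makes $m$ fresh runs in each of $k$ rounds and shows every run the reports from earlier rounds. Our benchmark is an insider who knows the prior and the experiment, reads $T$ hidden signals, applies any score to each, and averages. The \emph{worth} of a protocol is, roughly, the largest $T$ for which its root mean squared error never exceeds the insider's bias plus standard error.

Our first result, Theorem~\ref{thm:arbitrary}, allows arbitrary prompt dependence. The worth of revision is then exactly $k$ for $m=1$ and $4k(1-1/m)$ for $m\ge2$. Revision thus gets around the bottleneck. With one or two runs per round, every coarse report is worth a hidden signal. However, no number of parallel runs makes a round worth more than four.

Our main result, Theorem~\ref{thm:law}, concerns \emph{monotone} agents, whose reasoning does not become less informative as the transcript grows. These include all agents whose experiment does not depend on the prompt. Revision matches $T$ signals as soon as
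\[
k\ \ge\ \frac{\sqrt T}{2}+\frac{T}{2\sqrt{m-1}},
\]
and each term is separately necessary, with its constant. The worth is asymptotic to $4k^2$ when $k\ll\sqrt m$ and to $2k\sqrt{m-1}$ when $k\gg\sqrt m$. Depth has quadratic returns in the first regime, and width has square-root returns in the second. The observer does nothing to produce the quadratic returns. They come from Bayes' rule, without any assumption of normality or of independent components of the state.

Finally, we ask whether a more elaborate protocol could do better. The observer might route reports selectively, or ask the agent to predict its own reports and its own predictions. By Theorem~\ref{thm:protocols}, any such protocol with depth $k$ and $n$ runs is worth at most $4\min\{k^2,\sqrt{nk}\}$ on monotone agents. Revision attains this up to a constant factor. Consequently, matching $T$ signals at a depth between $\sqrt T$ and $T$ takes order $T^2/k$ runs.

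\subsection{Related Literature}

\paragraph{Aggregation through Additional Queries.}
Predictions about others' reports can identify the state \citep{Prelec2017,Chen2021} or correct for shared information \citep{PalleySoll2019}. The closest quantitative work is \citet{Frongillo2025}. There, the target is a sum of independent signals distributed among $n$ experts. They show that the optimal error falls linearly in the number of queries, and that the threshold order of reasoning for linear aggregation rules is $\sqrt n$. These findings anticipate our linear and quadratic regimes. We allow any joint distribution, obtain the quadratic rate without designing queries, and prove limits for nonlinear protocols. The square-root law in width, which connects the two regimes, is new to our knowledge.

\paragraph{Agreement and Networked Prediction.}
Exchanging posteriors leads to agreement but need not pool information \citep{GP1982}. \citet{Ostrovsky2012} gives a separability condition for pooling in markets. \citet{Collina2026} show that short conversations compete with additive predictors, and we adopt a benchmark of that kind. \citet{Kearns2026} and \citet{Bateni2026} study learners who pass one prediction along a path, and the latter show that the optimal excess error is inversely proportional to depth. Our case $m=1$ is a result of this type. Our contribution concerns what happens at larger widths.

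\paragraph{Social Learning.}
\citet{DasarathaHe2026} also measure learning in equivalent signals. In their symmetric networks, where agents observe only the preceding generation, a generation asymptotically adds at most two signals. Actions in their model reveal beliefs about the entire state, so the loss comes from unobserved predecessors. Here all earlier rounds are observed, and the loss comes from the coarseness of reports.

\paragraph{First-Order Optimization.}
The contrast between $k$ and $k^2$ recalls that between gradient descent and conjugate gradients \citep{NY1983,Nesterov2004}, and one of our examples adapts the chain construction from that literature. Our main proof sums orthogonality relations with chosen weights, in the spirit of \citet{DroriTaylor2020}. The additional difficulty is that sampling noise destroys orthogonality at finite width.

\section{Model}

A state $\omega$ is drawn from a prior $\mu_0$ and then remains fixed. The answer to the observer's question is a nonconstant, square-integrable random vector $Y(\omega)\in\RR^J$. For a question with finitely many answers, we identify each answer with a unit vector, so that the posterior mean of $Y$ is the posterior over answers. For a binary question we take $Y\in\{0,1\}$.

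Each prompt $p$ induces an experiment $E_p=(S_p,\pi_p)$. A run on $p$ observes a signal drawn from $\pi_p(\cdot\mid\omega)$, independently of all other runs given the state and the prompt. \citet{SW2026} take the state and signal spaces to be finite, except in their Gaussian model. We allow standard Borel spaces and take all kernels to be jointly measurable.

\begin{assumption}[Obedient Revision]\label{ass:obedience}
A run conditions on its own signal and on the reports displayed in its prompt, and reports the requested function of the resulting posterior.
\end{assumption}

In a finite model, this is the obedience assumption of \citet{SW2026}, applied to a prompt that asks the agent to reweight its posterior by the likelihood of the displayed reports. It presumes that the agent knows this likelihood. The observer need not know it.

\emph{Revision} with depth $k$ and width $m$ proceeds as follows. Let $\F_t$ be the information in the reports of rounds $1,\dots,t$, with $\F_0$ trivial. The prompt $p_t$ states the question and displays all reports from earlier rounds. In round $t$, each run $i=1,\dots,m$ draws a signal $s_t^i$ from $E_{p_t}$ and reports
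\[
r_t^i=\EE[Y\mid\F_{t-1},s_t^i].
\]
The loss of the transcript after $t$ rounds is $\ell_t=\EE|Y-\EE[Y\mid\F_t]|^2$.

We call the agent \emph{monotone} if $E_p$ is weakly Blackwell more informative than $E_q$ whenever $p$ displays or asks about reports to $q$. We call it \emph{stable} if $E_p$ does not depend on $p$. Stable agents are monotone. Runs have no memory in either case, since monotonicity compares experiments and not realized signals.

A \emph{score} is a square-integrable, $\RR^J$-valued signal $g$ whose experiment is a garbling of $E_p$ for every prompt in use. When a monotone agent revises, any square-integrable function of its first-round signal is a score. Examples are its report, its vote, and any numerical feature of its hidden reasoning. Write
\[
h(\omega)=\EE[g\mid\omega],\qquad B^2=\EE|h-Y|^2,\qquad V=\EE|g-h|^2 .
\]
An insider who averages the scores of $T$ runs has mean squared error $B^2+V/T$.

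Consider a protocol, and let $\ell$ denote the loss of its transcript. The protocol \emph{matches $T$ signals} on a class of agents if, for every prior, question, agent in the class, and score,
\begin{equation}\label{eq:match}
\sqrt{\ell}\ \le\ B+\sqrt{\frac VT\Bigl(1-\frac{\ell}{\ell_0}\Bigr)} .
\end{equation}
Its \emph{worth} on the class is the supremum of such $T>0$. For an unbiased score, \eqref{eq:match} reads $1/\ell\ge1/\ell_0+T/V$, the precision that $T$ independent measurements would give in a Gaussian model. For every score it implies $\ell\le2(B^2+V/T)$.

\begin{remark}[Implementation]
The observer cannot compute $\EE[Y\mid\F_k]$, but can show the transcript to one closing run, whose report has loss at most $\ell_k$. No one has to identify a good score, because the same transcript competes with all of them. Losses are averaged under the prior, so our results do not conflict with the fixed-state indeterminacy in \citet{SW2026}.
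\end{remark}

\begin{remark}[Benchmark]
Some restriction on the insider is unavoidable. Let $Y$ be the parity of two fair bits, and let each run see one of the two at random. Pooled signals eventually determine $Y$, but every report is $1/2$. For Gaussian agents the restriction to scores has no cost, and Corollary~\ref{cor:gaussian} compares revision with complete pooling.
\end{remark}

\section{Revision under Prompt Dependence}

We first ask what revision guarantees when nothing links the experiments at different prompts, apart from the availability of the score.

\begin{theorem}[Worth under Prompt Dependence]\label{thm:arbitrary}
On the class of all agents, the worth of revision with depth $k$ and width $m$ is exactly $k$ if $m=1$, and exactly $4k(1-1/m)$ if $m\ge2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:arbitrary}.\end{proof}

A Bayesian run's error is uncorrelated with its own score. If the transcript is much less accurate than the score's mean $h$, the run must therefore react to the score, and hence to the noise in it. Runs in the same round then disagree. An exact identity (Lemma~\ref{lem:round}) converts their disagreement into a gain in the precision of the transcript.

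\begin{example}
Let $Y\in\{0,1\}$. Each run sees a private estimate $Y+\epsilon$ and a hunch $Y+z$, where $\epsilon$ and $z$ are independent standard normal variables. The noise $\epsilon$ is redrawn in each run, while $z$ is part of the state. A report reveals only the sum $2Y+z+\epsilon$. Infinitely many parallel runs reveal $2Y+z$, which is as informative as four private estimates. If each new prompt replaces the hunch by an independent one, each further round adds at most four more.
\end{example}

\section{The Depth--Width Law}

The agent in the example is slow because it drops the considerations behind its earlier reports. We next ask how much more revision achieves when this cannot happen.

\begin{theorem}[Depth--Width Law]\label{thm:law}
Consider revision with depth $k$ and width $m\ge2$.
\begin{enumerate}
\item[(i)] It matches $T$ signals on monotone agents whenever
\begin{equation}\label{eq:law}
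k\ \ge\ \frac{\sqrt T}{2}+\frac{T}{2\sqrt{m-1}} .
\end{equation}
\item[(ii)] If it matches $T$ signals, even on stable agents only, then
\[
k\ \ge\ \max\Bigl\{\frac{\sqrt T}{2},\ \frac{T}{2\sqrt{m-1}}\Bigr\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{proof}

On either class, the worth therefore lies between $\min\{k^2,k\sqrt{m-1}\}$ and $\min\{4k^2,2k\sqrt{m-1}\}$. Its ratio to the upper bound tends to one both as $k/\sqrt m\to0$ and as $k/\sqrt m\to\infty$.

The idea is easiest to see with infinite width and an unbiased score. Let $\varepsilon_t$ be the run-specific part of the error in round $t$, suitably normalized. A monotone run can reconstruct what it would have reported in an earlier round. Its error is orthogonal both to that hypothetical report and to the earlier average, so the $\varepsilon_t$ are mutually orthogonal. Each has inner product $-1$ with the noise in the score, and Bessel's inequality gives $\sum_t\|\varepsilon_t\|^{-2}\le V$. Round $t$ raises the precision by at least $4\|\varepsilon_t\|^2$, so $k$ rounds raise it by at least $4k^2/V$.

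At finite width, later runs react to sampling noise in earlier averages, and orthogonality fails. The proof controls the failure by observing that the transcript can expose each unit of sampling noise only once, and only after it has been created. This accounts for the second term in \eqref{eq:law}.

\begin{examplectd}
If the agent keeps its hunch, a second-round run can subtract it from the first-round reports and recover all $m$ private estimates. New considerations can still slow the agent down. Suppose round $t$ introduces a feature $x_t=2cY+z_t$ of the state, which that round's runs see with unit noise and later runs see exactly. In each report, this noise raises the variance of the private estimate from $1$ to $1+c^2$. A round then contributes the equivalent of at most $m/(1+c^2)$ private estimates, plus $4c^2$ from the feature itself. For large $m$, the sum is smallest near $c^2=\sqrt m/2$, where it is of order $\sqrt m$.
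\end{examplectd}

Two consequences go beyond squared error. The first says that if some hidden vote has an edge in every state, revision finds the truth exponentially fast.

\begin{corollary}[Hidden Votes]\label{cor:vote}
Let $Y\in\{0,1\}$, $m\ge2$, and let the agent be monotone. Suppose that some score with values in $[0,1]$ has mean at least $c+\gamma$ in every state with $Y=1$, and at most $c-\gamma$ in every state with $Y=0$, where $\gamma>0$. Put
\[
k_0=\Bigl\lceil\frac1{2\gamma}+\frac1{2\gamma^2\sqrt{m-1}}\Bigr\rceil .
\]
After $jk_0$ rounds, the answer that is more likely given the transcript is wrong with probability at most $\frac12\,5^{-j/2}$.
\end{corollary}

For the second, let $\mathcal N(D)$ be the experiment that reveals $\sqrt D\,Y$ plus standard normal noise. Consider a stable agent with $Y\in\{0,1\}$ and a signal $s=Yv+\eta+\epsilon$ of any finite dimension, where $v\ne0$. Here $\eta\sim N(0,\Sigma)$ is a part of the state independent of $Y$, and $\epsilon\sim N(0,\Gamma)$ is fresh noise with $\Gamma\succ0$. As evidence about $Y$, the complete signals of $T$ runs are equivalent to $\mathcal N(D_T)$, where $D_T=v^\top(\Sigma+\Gamma/T)^{-1}v$.

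\begin{corollary}[Complete Pooling]\label{cor:gaussian}
For this agent, under \eqref{eq:law}, the transcript is weakly Blackwell more informative about $Y$ than $\mathcal N(D_T/2)$.
\end{corollary}
\begin{proof}[Proof of both corollaries]See Appendix~\ref{app:corollaries}.\end{proof}

\begin{remark}[Separability]
For a finite stable agent, the hypothesis of Corollary~\ref{cor:vote} holds for some $\gamma>0$ exactly when the signal distributions of the states with $Y=0$ and of those with $Y=1$ have disjoint convex hulls. If the hulls meet, some prior (possibly without full support) makes $Y$ uniform and independent of a signal, and every report is $1/2$. This is the analogue of separability in \citet{Ostrovsky2012}.
\end{remark}

\section{Optimal Protocols}

Revision always asks the same question and displays everything. We now ask whether other ways of questioning the agent can do better.

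A prompt of \emph{depth} $1$ displays nothing and requests a function of the posterior of $Y$. A prompt of depth $t>1$ may be composed from reports to prompts of smaller depth, and may display any function of those reports. It may request any function of the joint posterior of $Y$ and of the report distributions that prompts of smaller depth have at the true state. A \emph{protocol of depth $k$ and size $n$} makes at most $n$ runs, choosing prompts of depth at most $k$ adaptively and possibly at random.

This class includes self-consistency, arbitrary networks for passing reports, and nested self-prediction. It excludes only questions about further features of the state, which an observer who does not know the state space cannot name. Revision has depth $k$ and size $km$.

\begin{theorem}[Limits of All Protocols]\label{thm:protocols}
The worth of any protocol of depth $k$ and size $n$ is
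\begin{enumerate}
\item[(i)] at most $4k$ on the class of all agents;
\item[(ii)] at most $4k^2$ on stable agents, and hence on monotone agents;
\item[(iii)] at most $4\sqrt{nk}$ on monotone agents.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:protocols}.\end{proof}

In each construction, a prompt of depth $t$ can reach only the first $t$ of a sequence of hidden features, however it is phrased. Together with Theorems~\ref{thm:arbitrary} and~\ref{thm:law}, these bounds show that revision is within a factor of six of every protocol of the same depth and size, both on all agents and on monotone agents. At fixed depth and as $m\to\infty$, it is asymptotically optimal on all three classes.

\begin{remark}[Time and Computation]
To match $T$ signals on monotone agents, every protocol needs $k\ge\sqrt T/2$ and $n\ge T^2/(16k)$. Conversely, for $\sqrt T\le k\le T$, revision with $m=1+\lceil T^2/k^2\rceil$ satisfies \eqref{eq:law} and uses at most $3T^2/k$ runs. The fastest protocols thus take order $\sqrt T$ rounds and order $T^{3/2}$ runs.
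\end{remark}

\section{Future Directions}

One direction is to close the remaining gaps. We have not determined the exact worth when $k$ is comparable to $\sqrt m$. For $1\ll\sqrt m\ll k$, a factor of two separates revision from the bound in Theorem~\ref{thm:protocols}(iii). That bound uses an agent whose experiment improves with depth, and we do not claim it for stable agents. Our guarantees cover finite models, but the matching examples combine a binary question with Gaussian signals.

A second direction is to relax Assumption~\ref{ass:obedience}. The guarantees rest on the orthogonality of a run's error to the transcript, to its score, and to its own hypothetical earlier reports. A version for approximate orthogonality would show how much miscalibration the quadratic regime can tolerate.

A third direction is empirical. In the worst case, the value of width depends on whether the agent can still reproduce the considerations behind earlier reports. Varying whether revision prompts ask it to do so would test whether this distinction matters for actual language models.

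\appendix
\section{Proofs}

\subsection{One Round of Revision}\label{app:round}

We work with $\RR^J$-valued random variables and the inner product $\ip XZ=\EE[X\cdot Z]$. Inequality \eqref{eq:match} is trivial if $\ell_k=0$, so assume $\ell_k>0$. Let $\G_t=\sigma(\omega)\vee\F_t$, and let $\bar r_t$ be the average report in round $t$.

For the analysis, introduce an auxiliary signal $s_t$ whose conditional law given $\G_k$ is $\pi_{p_t}(\cdot\mid\omega)$. Its report $r_t=\EE[Y\mid\F_{t-1},s_t]$ never enters the transcript. Let $\lambda_t=\|Y-r_t\|^2$, which is also the loss of each actual run in round $t$. By convexity, $\lambda_t\ge\|Y-\bar r_t\|^2\ge\ell_t\ge\ell_k$. Define the normalized errors
\[
\phi_t=\frac{Y-\EE[Y\mid\F_t]}{\ell_t},\qquad
\psi_t=\frac{Y-r_t}{\lambda_t},\qquad
\bar\psi_t=\frac{Y-\bar r_t}{\lambda_t}.
\]
Put $\zeta_t=\EE[\psi_t\mid\G_k]=\EE[\bar\psi_t\mid\G_{t-1}]$, and write
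\[
\psi_t=\zeta_t+\varepsilon_t,\qquad \bar\psi_t=\zeta_t+\xi_t,\qquad \sigma_t=\|\xi_t\|.
\]
Then $\varepsilon_t\perp L^2(\G_k)$. The sampling noise $\xi_t$ lies in $L^2(\G_t)$ and is orthogonal to $L^2(\G_{t-1})$. The runs are i.i.d.\ given $\G_{t-1}$, so $\|\varepsilon_t\|^2=m\sigma_t^2$.

Let $H_t=L^2(\F_t)+\RR Y$, a closed subspace of $L^2(\G_t)$, and let $\mathcal D_t$ be the orthogonal complement of $H_{t-1}$ in $H_t$. Finally, set
\[
d_t=\phi_t-\phi_{t-1},\qquad u_t=\bar\psi_t-\phi_{t-1},\qquad \rho_t=(m-1)\sigma_t^2 .
\]

\begin{lemma}[One Round]\label{lem:round}
For every agent and every $t=1,\dots,k$:
\begin{enumerate}
\item[(a)] $d_t,u_t\in\mathcal D_t$ and $\|d_t\|^2=1/\ell_t-1/\ell_{t-1}$.
\item[(b)] $\ip{d_t-u_t}{u_t}=\rho_t$. Moreover, $4\rho_t\le\|d_t\|^2$ and $\sigma_t^2\le\|u_t\|^2\le\|d_t\|^2-2\rho_t$.
\item[(c)] If the score $g$ is generated from $s_t$ by a garbling that depends only on $p_t$, then
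\[
1-\frac{B}{\sqrt{\ell_k}}\ \le\ \ip{\zeta_t}{h}\ =\ -\ip{\varepsilon_t}{g-h}.
\]
If $Y\in\{0,1\}$, $h\ge1$ on $\{Y=1\}$, and $h\le0$ on $\{Y=0\}$, this holds with $0$ in place of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The error of a conditional expectation is orthogonal to the conditioning information, and its inner product with $Y$ is its squared norm. Hence each of $\phi_{t-1}$, $\phi_t$, and $\bar\psi_t$ has inner product $a$ with $aY+Z$, for all $a\in\RR$ and $Z\in L^2(\F_{t-1})$. All three lie in $H_t$, so their differences lie in $\mathcal D_t$. Since $\phi_{t-1}\in H_{t-1}$ and $\|\phi_j\|^2=1/\ell_j$, the formula for $\|d_t\|^2$ follows.

(b) The vector $d_t-u_t=\phi_t-\bar\psi_t$ is orthogonal to $\phi_{t-1}$. Because $\bar r_t$ is $\F_t$-measurable, $\ip{\phi_t}{\bar\psi_t}=1/\lambda_t=\|\psi_t\|^2$. Therefore
\[
\ip{d_t-u_t}{u_t}=\ip{\phi_t-\bar\psi_t}{\bar\psi_t}=\|\psi_t\|^2-\|\bar\psi_t\|^2=\|\varepsilon_t\|^2-\|\xi_t\|^2=\rho_t .
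\]
It follows that $\|d_t\|^2=\|d_t-2u_t\|^2+4\rho_t$ and $\|d_t\|^2=\|d_t-u_t\|^2+2\rho_t+\|u_t\|^2$. Also, $u_t=(\zeta_t-\phi_{t-1})+\xi_t$ is an orthogonal sum, so $\sigma_t\le\|u_t\|$.

(c) The garbling adds no information to $(\F_{t-1},s_t)$, so $\ip{\psi_t}{g}=0$. Since $\EE[g\mid\G_k]=h$, this says that $\ip{\zeta_t}{h}+\ip{\varepsilon_t}{g-h}=0$. Next, $\ip{\zeta_t}{Y}=\ip{\psi_t}{Y}=1$ and $\|\zeta_t\|\le\|\psi_t\|\le\ell_k^{-1/2}$. Thus $\ip{\zeta_t}{h}=1+\ip{\zeta_t}{h-Y}\ge1-B/\sqrt{\ell_k}$. In the binary case, $\zeta_t\ge0$ on $\{Y=1\}$ and $\zeta_t\le0$ on $\{Y=0\}$, so the stated conditions give $\zeta_t(h-Y)\ge0$.
\end{proof}

\subsection{Gaussian Agents}\label{app:gauss}

In all our lower-bound constructions, $Y$ is uniform on $\{0,1\}$ and enters the signals through $\theta=\beta Y$, where $\beta>0$. All noises are independent of $Y$.

We use the following standard fact. Suppose that $O$ is $\theta v$ plus a centered Gaussian vector, and that $R$ is a linear function of $O$ satisfying
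\begin{equation}\label{eq:sufficient}
\Cov(R,O\mid Y)=v^\top .
\end{equation}
By exponential tilting, the log-likelihood ratio of $O$ is $\beta R-\beta^2D/2$, where $D=\Var(R\mid Y)$. We call $D$ the \emph{strength} of $O$. It equals $v^\top\Cov(O\mid Y)^{-1}v$ when the covariance is invertible, and it adds over observations that are independent given $Y$.

\begin{lemma}[Bounding the Worth]\label{lem:gauss}
Fix a protocol, a class of agents, and constants $V_0,D>0$. Suppose that for every $\beta>0$ the class contains an agent with two properties. First, every run can compute $\theta$ plus fresh $N(0,V_0)$ noise. Second, as evidence about $Y$, the transcript is a garbling of an observation of strength $D$. Then the worth of the protocol on the class is at most $V_0D$.
\end{lemma}

\begin{proof}
The log odds $\Lambda$ given an observation of strength $D$ satisfy $\EE\Lambda^2=\beta^2D+\beta^4D^2/4$. The logistic function is $\frac14$-Lipschitz, so $\ell\ge\frac14-\frac1{16}\EE\Lambda^2$. Hence $1/\ell-4\le\beta^2D+O(\beta^4)$ as $\beta\to0$. Dividing the stated statistic by $\beta$ gives an unbiased score of variance $V_0/\beta^2$. If the protocol matches $T$ signals, then $1/\ell-4\ge T\beta^2/V_0$. Let $\beta\to0$.
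\end{proof}

\subsection{Proof of Theorem~\ref{thm:arbitrary}}\label{app:arbitrary}

\begin{proof}
Let $c_1=1$ and $c_m=4(1-1/m)$ for $m\ge2$. By Lemma~\ref{lem:round}(b), $\|\varepsilon_t\|^2=m\sigma_t^2\le\|d_t\|^2/c_m$. By part (c) and the Cauchy--Schwarz inequality,
\[
1-\frac B{\sqrt{\ell_k}}\le\sqrt{\frac V{c_m}}\,\|d_t\|\qquad\text{for every }t.
\]
By part (a), some $t$ satisfies $\|d_t\|^2\le(1/\ell_k-1/\ell_0)/k$. Multiplying by $\sqrt{\ell_k}$ gives \eqref{eq:match} with $T=kc_m$.

For the converse, let the state be $(Y,z_1,\dots,z_k)$ with independent standard normal $z_t$. A run in round $t$ sees $\theta+\epsilon$ and $c\theta+z_t$, where $\epsilon$ is fresh standard normal noise. This signal is independent of the earlier transcript given $Y$. Given that transcript, the report is therefore a strictly increasing function of
\[
(1+c^2)\theta+cz_t+\epsilon .
\]
The average of these statistics is sufficient for the round and has strength $(1+c^2)^2/(c^2+1/m)$. This equals $c_m$ if we take $c=0$ for $m=1$ and $c^2=1-2/m$ for $m\ge2$. Apply Lemma~\ref{lem:gauss} with $V_0=1$ and $D=kc_m$.
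\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}(i)}\label{app:upper}

\begin{proof}
\emph{Coupling the rounds.} After the $k$ rounds, draw $s_k$ from $\pi_{p_k}(\cdot\mid\omega)$. Using monotonicity, garble it successively into $s_{k-1},\dots,s_1$, and then into the score $g$. Given $\G_k$, each $s_t$ has the law required in Appendix~\ref{app:round}. Moreover, $(s_{t-1},\dots,s_1,g)$ is generated from $s_t$ by a kernel that depends only on $p_t$. Hence
\[
r_t=\EE[Y\mid\F_{t-1},s_t,s_{t-1},\dots,s_1,g].
\]
For $j<t$, the variable $\varepsilon_j-\xi_j=(\bar r_j-r_j)/\lambda_j$ is a function of this conditioning information. It is therefore orthogonal to $\psi_t=\zeta_t+\varepsilon_t$. Since $\varepsilon_j$ and $\varepsilon_t$ are orthogonal to $L^2(\G_k)$, we obtain
\begin{equation}\label{eq:cross}
\ip{\varepsilon_t}{\varepsilon_j}=\ip{\zeta_t}{\xi_j}\qquad(j<t).
\end{equation}
For $j\ge t$ we have $\ip{\zeta_t}{\xi_j}=0$, because $\zeta_t$ is $\G_{t-1}$-measurable.

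\emph{Choosing weights.} Let $\kappa=1/\sqrt{m-1}\in(0,1]$. For $t=1,\dots,k+1$, define $W_t\ge0$ by
\[
W_t+\kappa W_t^2=2(k+1-t),
\]
and put $w_t=W_t-W_{t+1}>0$ for $t\le k$. Then $W_{k+1}=0$, $W_t\ge1$ for $t\le k$, and \eqref{eq:law} says that $W_1\ge\sqrt T$. Subtracting consecutive equations gives
\begin{equation}\label{eq:weights}
w_t\bigl(1+\kappa(W_t+W_{t+1})\bigr)=2 .
\end{equation}
Thus $w_t$ increases with $t$, and $w_t(1+\kappa)\le2$. The numbers $\alpha_t=2W_t/(\kappa w_t)$ are positive and decreasing. We will show that
\begin{equation}\label{eq:key}
\Bigl\|\sum_{t=1}^kw_t\varepsilon_t\Bigr\|^2\ \le\ \sum_{t=1}^k\|d_t\|^2\ =\ \frac1{\ell_k}-\frac1{\ell_0}.
\end{equation}

\emph{Accounting for sampling noise.} Let $N=\sum_tw_t\xi_t$ and $e_t=W_{t+1}d_t+w_tu_t\in\mathcal D_t$. Since $\zeta_t=\phi_0+\sum_{j<t}d_j+u_t-\xi_t$,
\[
\sum_tw_t\zeta_t=W_1\phi_0+\sum_te_t-N .
\]
The $\xi_t$ are orthogonal to each other and to $\phi_0$. Using \eqref{eq:cross},
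\begin{equation}\label{eq:expand}
\Bigl\|\sum_tw_t\varepsilon_t\Bigr\|^2
=m\sum_tw_t^2\sigma_t^2+2\Bigl\langle\sum_tw_t\zeta_t,N\Bigr\rangle
=(m-2)\sum_tw_t^2\sigma_t^2+2\sum_t\ip{e_t}{N}.
\end{equation}
Let $N_t$ be the projection of $N$ onto $\mathcal D_t$. The spaces $\mathcal D_1,\dots,\mathcal D_t$ are mutually orthogonal subspaces of $H_t$, and $\xi_j\perp H_t$ for $j>t$. Bessel's inequality, applied to $\sum_{j\le t}w_j\xi_j$, gives
\[
\sum_{j\le t}\|N_j\|^2\le\sum_{j\le t}w_j^2\sigma_j^2\qquad\text{for every }t.
\]
Because $\alpha_t$ is positive and decreasing, summation by parts yields $\sum_t\alpha_t\|N_t\|^2\le\sum_t\alpha_tw_t^2\sigma_t^2$. Also $2\ip{e_t}{N}\le\|e_t\|^2/\alpha_t+\alpha_t\|N_t\|^2$. Hence \eqref{eq:expand} is at most $\sum_tA_t$, where
\[
A_t=(m-2+\alpha_t)\,w_t^2\sigma_t^2+\frac{\|e_t\|^2}{\alpha_t}.
\]

\emph{Bounding each round.} By convexity and Lemma~\ref{lem:round}(b),
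\[
\|e_t\|^2\le W_t\bigl(W_{t+1}\|d_t\|^2+w_t\|u_t\|^2\bigr)\le W_t^2\|d_t\|^2-2W_tw_t\rho_t .
\]
Write $w=w_t$ and $W=W_t$. Substituting $\sigma_t^2=\kappa^2\rho_t$ and $(m-2)\kappa^2=1-\kappa^2$ gives
\[
A_t\le\frac{\kappa wW}{2}\|d_t\|^2+\bigl[(1-\kappa-\kappa^2)w^2+2\kappa wW\bigr]\rho_t .
\]
The bracket is nonnegative, since $W\ge w$ and $\kappa\le1$. We may therefore replace $\rho_t$ by its upper bound $\|d_t\|^2/4$. Equation \eqref{eq:weights} gives $\kappa wW=1-w/2+\kappa w^2/2$, so
\[
A_t\le\Bigl[\kappa wW+\frac{(1-\kappa-\kappa^2)w^2}{4}\Bigr]\|d_t\|^2
=\Bigl[1-\frac w4\bigl(2-w(1+\kappa-\kappa^2)\bigr)\Bigr]\|d_t\|^2\le\|d_t\|^2 .
\]
The last step uses $w(1+\kappa)\le2$. This proves \eqref{eq:key}.

\emph{Conclusion.} Lemma~\ref{lem:round}(c) applies in every round with the same variable $g$. Taking the weighted sum and using \eqref{eq:key},
\[
W_1\Bigl(1-\frac B{\sqrt{\ell_k}}\Bigr)\le-\Bigl\langle\sum_tw_t\varepsilon_t,\ g-h\Bigr\rangle\le\sqrt{V\Bigl(\frac1{\ell_k}-\frac1{\ell_0}\Bigr)} .
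\]
Since $W_1\ge\sqrt T$, this gives \eqref{eq:match}. Under the sign conditions in Lemma~\ref{lem:round}(c), it gives \eqref{eq:match} with $0$ in place of $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}(ii)}\label{app:lower}

\begin{proof}
The bound $T\le4k^2$ follows from Theorem~\ref{thm:protocols}(ii), which is proved independently below. For the bound $T\le2k\sqrt{m-1}$, we construct a stable agent whose round-$t$ reports use only the $t$-th coordinate of its signal.

\emph{Matrices.} Let $K$ be the $k\times k$ matrix with ones just below the diagonal and zeros elsewhere. If $F$ is analytic on the unit disc with real Taylor coefficients, then $F(K)$ is lower triangular with diagonal $F(0)$, and all such matrices commute. For $0<r<1$, the matrix $F(rK)$ represents multiplication by $F(re^{i\vartheta})$ on the circle, followed by projection onto the span of $1,e^{i\vartheta},\dots,e^{i(k-1)\vartheta}$. Letting $r\to1$ shows that
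\begin{equation}\label{eq:toeplitz}
|F|\le1\ \Longrightarrow\ \|F(K)\|\le1,\qquad
\operatorname{Re}F\ge0\ \Longrightarrow\ F(K)+F(K)^\top\succeq0 .
\end{equation}

Put $a=(m-2)/2$, $b=\sqrt{m-1}$, and
\[
c(z)=\frac{1+z}{1-z},\qquad q(z)=\sqrt{a^2+b^2c(z)^2}.
\]
Since $\operatorname{Re}c>0$, the principal square root is analytic on the disc, with $\operatorname{Re}q>0$ and $q(0)=m/2$. Define
\[
C=c(K),\quad L=q(K)-aI,\quad M=q(K)+aI,\quad G=L+M^\top,\quad U=b^{-1}C^{-1}L .
\]
Then $C+C^\top=2\,\one\one^\top$ and $LM=b^2C^2$. The diagonal entries of $L$ are $1$, and those of $G$ are $m$.

The function $q-bc=a^2/(q+bc)$ has nonnegative real part, so \eqref{eq:toeplitz} gives $G\succeq2b\,\one\one^\top$. Also $|q-a|^2\le|q-a|\,|q+a|=b^2|c|^2$, so $\|U\|\le1$. We may therefore define
\[
\Sigma=(U^\top U)^{-1}-I=b^2L^{-1}CC^\top L^{-\top}-I\succeq0,\qquad v=2b\,U^{-1}\one=2b^2L^{-1}C\one .
\]

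\emph{The agent.} The state is $(Y,\eta)$ with $\eta\sim N(0,\Sigma)$. At every prompt, a run observes
\[
g=\theta+\epsilon_0,\qquad s=\theta v+\eta+2b\,\epsilon_0\one+\epsilon',
\]
where $\epsilon_0\sim N(0,1/(2b))$ and $\epsilon'\sim N(0,G-2b\,\one\one^\top)$ are fresh and independent. Given the state, $s$ has covariance $G$, and each of its coordinates has covariance $1$ with $g$.

\emph{The reports.} Let $o_t$ be the average of the $t$-th coordinate of $s$ over the runs of round $t$. Since $G_{tt}=m$, the vector $o$ is $\theta v+\eta$ plus independent $N(0,I)$ noise. For a further run with signal $(g,s)$, define $R=s+(L-I)o$. Its coordinate $R_t$ depends only on the $t$-th coordinate of $s$ and on $o_1,\dots,o_{t-1}$. Conditional on $Y$, we have $\Cov(R,g)=\one$. Using $M^\top=b^2(C^\top)^2L^{-\top}$, we also have
\begin{align*}
\Cov(R,s)&=L\Sigma+G=b^2CC^\top L^{-\top}+M^\top=b^2(C+C^\top)C^\top L^{-\top}=\one v^\top,\\
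\Cov(R,o)&=L\Sigma+L-I=\one v^\top-M^\top-I .
\end{align*}
The matrix $M^\top+I$ is upper triangular, so $\Cov(R_t,o_j)=v_j$ for $j<t$. Thus $R_t$ satisfies \eqref{eq:sufficient} for the observation $(g,s,o_1,\dots,o_{t-1})$.

We claim that the transcript through round $t$ is equivalent to the list of $j$-th coordinates of the round-$j$ signals, for $j\le t$. Suppose this holds through round $t-1$. That list consists of $o_1,\dots,o_{t-1}$ and the deviations from these averages. The deviations are independent of the state, the averages, and later signals, so they can be ignored. A round-$t$ report is then a known strictly increasing function of $R_t$, which proves the claim for round $t$.

The final transcript is therefore equivalent to $o$ as evidence about $Y$. Its strength is $v^\top(\Sigma+I)^{-1}v=|Uv|^2=4b^2k$. Lemma~\ref{lem:gauss} with $V_0=1/(2b)$ bounds the worth by $2bk$.
\end{proof}

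\subsection{Proofs of the Corollaries}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:vote}]
Let $g_0$ be the given score, and set $g=\frac12+(g_0-c)/(2\gamma)$. Under every prior, $g$ satisfies the sign conditions of Lemma~\ref{lem:round}(c) and has $V\le1/(16\gamma^2)$. Depth $k_0$ satisfies \eqref{eq:law} with $T=\gamma^{-2}$.

Write $\nu_t=\Pr(Y=1\mid\F_t)$. Let $P_y$ be the law of the transcript of $k_0$ rounds given $Y=y$, and let $A=\int\sqrt{dP_0\,dP_1}$. Bayes' rule gives
\[
\EE\sqrt{\nu_{k_0}(1-\nu_{k_0})}=A\sqrt{\nu_0(1-\nu_0)} .
\]
If $\nu_0=1/2$, the last sentence of Appendix~\ref{app:upper} gives $1/\ell_{k_0}\ge4+16$. By Jensen's inequality, $A\le2\sqrt{\ell_{k_0}}\le5^{-1/2}$.

The same bound on $A$ holds for every $\nu_0\in(0,1)$. Indeed, rescale the prior on $\{Y=0\}$ and on $\{Y=1\}$ so that each has mass $1/2$. By induction on rounds, this multiplies the odds in every report by one constant. After relabeling reports and prompts accordingly, the agent is still monotone and $P_0,P_1$ are unchanged.

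Conditional on any transcript, the subsequent rounds are again revision by a monotone agent, with the posterior over states as its prior. Each block of $k_0$ rounds therefore multiplies $\EE\sqrt{\nu_t(1-\nu_t)}$ by at most $5^{-1/2}$. This potential, familiar from boosting \citep{FS1997}, starts at no more than $1/2$. It bounds the error probability $\EE\min\{\nu_t,1-\nu_t\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
Keep the signal equation, but let the prior of $Y$ be either binary or Gaussian. In a Gaussian shift family, the posterior mean is a strictly increasing function of a linear sufficient statistic, and that statistic does not depend on the prior. By induction on rounds, the transcript is equivalent to a fixed list of linear functions of the signals, the same for all these priors. It is thus equivalent to $\mathcal N(D)$ for some $D$ that does not depend on the prior.

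Take $Y\sim N(0,\tau)$, so that $\ell_k=(1/\tau+D)^{-1}$. Consider the score $g=f^\top s$ with $f=(\Sigma+\Gamma/T)^{-1}v/D_T$. Since $f^\top v=1$, it has $B^2+V/T=f^\top(\Sigma+\Gamma/T)f=1/D_T$. Theorem~\ref{thm:law}(i) gives $\ell_k\le2/D_T$. Letting $\tau\to\infty$ yields $D\ge D_T/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:protocols}}\label{app:protocols}

\begin{proof}
In each part, the state is $(Y,x_1,\dots,x_k)$, where $x_t=2c\theta+z_t$ for a constant $c>0$ and independent standard normal $z_t$. Every variable denoted by $\epsilon$ is fresh standard normal noise. The experiment depends on the prompt at most through its depth. For each depth $t\le k$, we exhibit a statistic $\chi_t$ of the signal such that:
\begin{enumerate}
\item[(A)] the posterior of $(Y,x_1,\dots,x_{t-1})$ given the signal depends only on $\chi_t$;
\item[(B)] the law of $\chi_t$ given the state depends only on $(Y,x_1,\dots,x_t)$.
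\end{enumerate}
These properties imply that every report at depth $t$ is a function of the prompt and $\chi_t$. To see this, suppose it holds at all smaller depths. By (B), the report distributions at those depths depend on the state only through $(Y,x_1,\dots,x_{t-1})$. So does the conditional law of anything displayed at depth $t$. The requested report is therefore determined by the prompt and by the posterior of $(Y,x_1,\dots,x_{t-1})$ given the signal alone. Now apply (A).

(i) Let $c=1$. At depth $t$, a run sees $\theta+\epsilon$ and $\theta+z_t$. This signal is independent of $x_1,\dots,x_{t-1}$ given $Y$, and the sum $\chi_t=x_t+\epsilon$ is sufficient for $Y$. Hence (A) and (B) hold. The whole protocol can be simulated from $(x_1,\dots,x_k)$, which has strength $4k$. Apply Lemma~\ref{lem:gauss} with $V_0=1$.

(ii) Let $c=1$. Each run draws $\epsilon_1,\dots,\epsilon_k$. The $2k$ variables $z_j^\pm=z_j\pm\epsilon_j$ are independent. At every prompt, the run sees
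\[
y_0=2\theta+z_1^+,\qquad y_j=z_{j+1}^+-z_j^-\quad(1\le j<k),\qquad y_k=-z_k^- .
\]
This agent is stable, and $\frac12\sum_{j=0}^ky_j=\theta+\sum_{j=1}^k\epsilon_j$, so we may take $V_0=k$.

Let $\chi_t=(y_0,\dots,y_{t-1})$. Since $z_j=(z_j^++z_j^-)/2$, the vector $(Y,x_1,\dots,x_{t-1},\chi_t)$ is a function of $(Y,z_1^+,\dots,z_t^+,z_1^-,\dots,z_{t-1}^-)$. The remaining coordinates $y_t,\dots,y_k$ are independent of these variables, which gives (A). Moreover,
\[
y_0=x_1+\epsilon_1,\qquad y_j=x_{j+1}-x_j+\epsilon_{j+1}+\epsilon_j\quad(1\le j<k).
\]
This gives (B), and shows that the protocol can again be simulated from $(x_1,\dots,x_k)$. Lemma~\ref{lem:gauss} with $D=4k$ bounds the worth by $4k^2$.

(iii) At depth $t$, a run sees
\[
\theta+\epsilon,\qquad x_1,\dots,x_{t-1},\qquad x_t+\epsilon' .
\]
A deeper run can simulate the signal of a shallower one, so the agent is monotone. Here $V_0=1$. Given $Y$, the pair $(\theta+\epsilon,\ x_t+\epsilon')$ is independent of $x_1,\dots,x_{t-1}$. By \eqref{eq:sufficient}, its sufficient statistic for $Y$ is
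\[
(\theta+\epsilon)+c(x_t+\epsilon')=cx_t+o,\qquad\text{where } o=\theta+\epsilon+c\epsilon' .
\]
Thus $\chi_t=(x_1,\dots,x_{t-1},cx_t+o)$ satisfies (A) and (B). However the protocol allocates its runs, it can be simulated from $(x_1,\dots,x_k)$ and $n$ copies of $o$ with independent noises. These have total strength
\[
4c^2k+\frac n{1+c^2},
\]
which is at most $4\sqrt{nk}$ for $c^2=\frac12\sqrt{n/k}$. Apply Lemma~\ref{lem:gauss}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bateni et~al.(2026)]{Bateni2026}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026.

\bibitem[Chen et~al.(2021)]{Chen2021}
Y.-C. Chen, M.~Mueller-Frank, and M.~M. Pai.
The wisdom of the crowd and higher-order beliefs. arXiv:2102.02666, 2021.

\bibitem[Collina et~al.(2026)]{Collina2026}
N.~Collina, I.~Globus-Harris, S.~Goel, V.~Gupta, A.~Roth, and M.~Shi.
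Collaborative prediction: Tractable information aggregation via agreement. In \emph{SODA}, 2026.

\bibitem[Dasaratha and He(2026)]{DasarathaHe2026}
K.~Dasaratha and K.~He.
Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116, revised 2026.

\bibitem[Drori and Taylor(2020)]{DroriTaylor2020}
Y.~Drori and A.~B. Taylor.
Efficient first-order methods for convex minimization: A constructive approach. \emph{Mathematical Programming}, 184, 2020.

\bibitem[Du et~al.(2024)]{Du2024}
Y.~Du, S.~Li, A.~Torralba, J.~B. Tenenbaum, and I.~Mordatch.
Improving factuality and reasoning in language models through multiagent debate. In \emph{ICML}, 2024.

\bibitem[Freund and Schapire(1997)]{FS1997}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[Frongillo et~al.(2025)]{Frongillo2025}
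R.~Frongillo, M.~Monroe, E.~Neyman, and B.~Waggoner.
Robust forecast aggregation via additional queries. arXiv:2512.05271, 2025.

\bibitem[Geanakoplos and Polemarchakis(1982)]{GP1982}
J.~Geanakoplos and H.~Polemarchakis.
We can't disagree forever. \emph{Journal of Economic Theory}, 28, 1982.

\bibitem[Kearns et~al.(2026)]{Kearns2026}
M.~Kearns, A.~Roth, and E.~Ryu.
Networked information aggregation via machine learning. In \emph{SODA}, 2026.

\bibitem[Nemirovsky and Yudin(1983)]{NY1983}
A.~Nemirovsky and D.~Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{Nesterov2004}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Ostrovsky(2012)]{Ostrovsky2012}
M.~Ostrovsky.
Information aggregation in dynamic markets with strategic traders. \emph{Econometrica}, 80, 2012.

\bibitem[Palley and Soll(2019)]{PalleySoll2019}
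A.~B. Palley and J.~B. Soll.
Extracting the wisdom of crowds when information is shared. \emph{Management Science}, 65, 2019.

\bibitem[Prelec et~al.(2017)]{Prelec2017}
D.~Prelec, H.~S. Seung, and J.~McCoy.
A solution to the single-question crowd wisdom problem. \emph{Nature}, 541, 2017.

\bibitem[Smolin and Wilder(2026)]{SW2026}
A.~Smolin and B.~Wilder.
Bayesian intelligence from the outside. arXiv preprint, September 2026.

\bibitem[Snell et~al.(2025)]{Snell2025}
C.~Snell, J.~Lee, K.~Xu, and A.~Kumar.
Scaling LLM test-time compute optimally can be more effective than scaling parameters for reasoning. In \emph{ICLR}, 2025.

\bibitem[Wang et~al.(2023)]{Wang2023}
X.~Wang, J.~Wei, D.~Schuurmans, Q.~Le, E.~Chi, S.~Narang, A.~Chowdhery, and D.~Zhou.
Self-consistency improves chain of thought reasoning in language models. In \emph{ICLR}, 2023.

\end{thebibliography}
\end{document}
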